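\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Compare}{\mathrm{Compare}}
\newcommand{\Pair}{\mathrm{Pair}}

\title{\Large Exact MAP Inference in Time Sublinear\\ in the Number of Confounding Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
The LP relaxation of MAP inference fails when fractional vertices score better than the most likely configuration. Lindgren, Dimakis, and Klivans showed that if there are $M$ such confounding vertices, then branch-and-bound solves the problem exactly with $O(M)$ linear programs. We show that for every binary, pairwise model on $n$ nodes, with any graph and any weights, $O(nM^{\log_3 2})=O(nM^{0.631})$ linear programs suffice in expectation. The total running time has the same exponent. The result extends to bisubmodular relaxations of binary models of any order, and for this class we prove that the exponent $\log_3 2$ is optimal. For general 0-1 integer programs no such speedup exists: under the Strong Exponential Time Hypothesis, the exponent of $M$ cannot be less than one.
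\end{abstract}

\section{Introduction}

MAP inference asks for the most probable configuration of a graphical model. For an Ising model on a graph $G=(V,E)$ with $V=\{1,\dots,n\}$, this means maximizing
\[
\sum_{i\in V}\theta_i q_i+\sum_{ij\in E}W_{ij}q_iq_j
\]
over $q\in\{0,1\}^V$. The problem is NP-hard, and exact solvers usually start from its relaxation over the \textit{local polytope}:
\begin{equation}\label{lp}
\begin{aligned}
\max_{q\in\mathbb{R}^{V\cup E}}\ &\sum_{i\in V}\theta_iq_i+\sum_{ij\in E}W_{ij}q_{ij}\\
\text{s.t.}\quad&0\le q_i\le1\quad\forall i\in V\\
&\max\{0,q_i+q_j-1\}\le q_{ij}\le\min\{q_i,q_j\}\quad\forall ij\in E.
\end{aligned}
\end{equation}

Lindgren, Dimakis, and Klivans \cite{ldk} proposed measuring the difficulty of an instance by the number $M$ of \textbf{confounding vertices}. These are the fractional vertices of the relaxation whose value is at least that of the best integral solution.\footnote{We count ties as confounding. The bounds of \cite{ldk} need the same convention, and for generic weights it makes no difference.} They proved that branch-and-bound solves any 0-1 integer linear program (ILP) with $2M$ LP calls after the root. For \eqref{lp} they improved this to $2K$, where $K\le M$ is the number of distinct singleton marginals $q_V$ of confounding vertices.

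This analysis charges each branch to a single vertex. The experiments in \cite{ldk} suggest that one step of a solver removes many vertices. It is therefore natural to ask whether an exact algorithm must pay for confounding vertices one at a time. We show that for Ising models it need not, and that for general integer programs it most likely must.

\textbf{Our contributions:}
\begin{itemize}
\item We give an exact algorithm for all Ising models whose expected running time is $(K+1)^{\log_32}$ times a polynomial in the input size (Theorem~\ref{main}). It does not need to know $K$. The proof rests on a dichotomy for pairs of search nodes: either one of the two can be discarded, or their midpoint extends to a confounding vertex. A large set of nodes has many more midpoints than elements, so it must contain nodes that can be discarded, and we find these by sampling.

\item We extend the algorithm to bisubmodular relaxations, which generalize \eqref{lp} to binary models of any order (Theorem~\ref{general}). For this class $\log_32$ is the exact exponent. The lower bound is unconditional in the oracle model, and it holds for explicitly given models under the Strong Exponential Time Hypothesis (SETH). For Ising models, no branch-and-bound tree has a better exponent in $K$ (Theorem~\ref{optimal}).

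\item We show that the two general bounds discussed in \cite{ldk} are essentially optimal under SETH. For inputs of length $\ell$, 0-1 ILPs cannot be solved in time $M^{1-\varepsilon}\mathrm{poly}(\ell)$ (Theorem~\ref{ilp}). For fixed $M\geq3$, the $M$ best vertices of an LP cannot be listed in time $O(\ell^{M-1-\varepsilon})$ (Theorem~\ref{mbest}).
\end{itemize}

\section{Background and Related Work}

Counting the vertices that beat the optimum goes back to work on LP decoding by Dimakis, Gohari, and Wainwright \cite{dgw}. For general polytopes, the method of \cite{angulo} lists the $M$ best vertices with $O(m^M)$ LP calls, where $m$ is the number of constraints. The linear bound of \cite{ldk} avoids this listing. We are not aware of an earlier bound that is sublinear in $M$ or $K$.

Other guarantees for branch-and-bound use the integrality gap. For half-integral relaxations with integer weights, there are algorithms that are exponential only in the gap \cite{lokshtanov,iwy}. For random ILPs with few constraints, a small gap implies a small tree \cite{ddm,borst}. Our bounds allow arbitrary weights and assume no input distribution. Practical solvers also confine the search to the region where the relaxation fails \cite{haller}, or tighten the relaxation \cite{levran}.

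The vertices of \eqref{lp} are half-integral \cite{padberg}, and the integral coordinates of an LP optimum persist in an integral optimum \cite{nt,hhs}. Kolmogorov \cite{kolmogorov} identified bisubmodularity as the property that extends these facts to higher-order models. Our Lemma~\ref{persist} uses the standard arguments of that theory.

Several parts of our algorithm are classical. Dominance rules for branch-and-bound are studied in \cite{ibaraki}, and beam search with increasing width in \cite{zhang}. Exchanging a connected component on which two solutions disagree is the cluster move of Houdayer \cite{houdayer} and the partition crossover of \cite{tinos}. The exponent comes from a sumset inequality of Woodall \cite{woodall} and of Hajela and Seymour \cite{hs}: for all $A,B\subseteq\{0,1\}^N$,
\begin{equation}\label{sumset}
|A+B|\ge(|A|\,|B|)^{\gamma},\qquad\gamma=\tfrac12\log_23,
\end{equation}
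where the addition is in $\mathbb{Z}^N$. We turn it into a sampler by coupling one coordinate at a time, as in Knothe's construction \cite{knothe}. The new step is the link between these tools and the vertices of the relaxation.

We use SETH \cite{ip} in its randomized form: for every $\varepsilon>0$ there is a clause width $\kappa$ such that $\kappa$-SAT on $k$ variables has no bounded-error algorithm with running time $O(2^{(1-\varepsilon)k})$.

\section{Provably Sublinear Pruning}

Throughout, $\alpha=\log_32$ and $T=\{-1,0,1\}$. We work with the variables $x_i=2q_i-1$, so the fractional value $\frac12$ becomes $0$.

Let $\sigma_{ij}=1$ if $W_{ij}\ge0$ and $\sigma_{ij}=-1$ otherwise. Given the singleton marginals, it is optimal to put $q_{ij}$ at its upper bound if $\sigma_{ij}=1$ and at its lower bound if $\sigma_{ij}=-1$. The objective of \eqref{lp} is then a constant minus
\begin{equation}\label{energy}
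f(x)=\sum_{i\in V}c_ix_i+\sum_{ij\in E}w_{ij}\,|x_i-\sigma_{ij}x_j|,
\end{equation}
where $w_{ij}=|W_{ij}|/4$ and $c_i=-\theta_i/2-\sum_{j:ij\in E}W_{ij}/4$. MAP inference minimizes $f$ over $\{-1,1\}^n$. By half-integrality, the LP minimizes $f$ over $T^n$.

\begin{definition}
A \textit{zero component} of $x\in T^n$ is a connected component of the subgraph induced by $\{i:x_i=0\}$. It is \textit{frustrated} if it contains a cycle with an odd number of edges that have $\sigma_{ij}=-1$. The point $x$ is \textit{rigid} if all its zero components are frustrated.
\end{definition}

Theorem 6 of \cite{ldk} states that a half-integral point of the local polytope is a vertex exactly when every component of its fractional nodes contains a cycle with an odd number of edges that have $q_{ij}=0$. With the choice of $q_{ij}$ above, an edge between two fractional nodes has $q_{ij}=0$ exactly when $\sigma_{ij}=-1$. So every rigid point gives the singleton marginals of a vertex.

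We break ties once and for all. Scale the rational weights so that $f$ is integer-valued on $T^n$, and add $\sum_i3^{-i}x_i$ to $f$. This preserves all strict inequalities between values on $T^n$ and makes $f$ injective there. Let $x^*$ be the integral minimizer of the new $f$. It is a MAP configuration of the original model, and
\begin{equation}\label{few}
\text{at most $K+1$ rigid points $x$ satisfy $f(x)\le f(x^*)$.}
\end{equation}

For a \textit{prefix} $z\in T^d$, let $x^z$ be the unique minimizer of $f$ among the points of $T^n$ that begin with $z$. The nodes of our search are the integral prefixes $a\in\{-1,1\}^d$. Such a prefix defines a face of the local polytope, so one LP call computes $x^a$.

Algorithm~\ref{alg} fixes the variables in order and keeps at most $L$ nodes at each depth. When it has too many, it first tries to reject some of them by comparing random pairs. It cuts off any remaining excess, and it records the best bound that was cut off. If this bound does not certify the final answer, it doubles $L$. The sampler $\Pair$ is described in Lemma~\ref{pair}.

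\begin{algorithm}[t]
\begin{algorithmic}
\STATE def $\Compare(a,b)$:
\STATE\hspace{\algorithmicindent}$U\gets\{i:x^a_ix^b_i\ne1\}$
\STATE\hspace{\algorithmicindent}if $G[U]$ has a component $D$ containing no zero of $x^a$ or $x^b$:
\STATE\hspace{\algorithmicindent}\hspace{\algorithmicindent}reject $a$ if negating $x^a$ on $D$ decreases $f$, otherwise reject $b$
\STATE
\FOR{$L=1,2,4,\dots$}
  \STATE $B\gets\{\text{empty prefix}\}$, \ $\beta\gets\infty$
  \FOR{$d=1,\dots,n$}
    \STATE replace every prefix in $B$ by its two integral extensions of length $d$
    \STATE compute $x^a$ for all $a\in B$ and sort $B$ by increasing $f(x^a)$
    \FOR{$8nL\lceil\ln 8n\rceil$ rounds}
      \IF{$|B|>L$}
        \STATE $(a,b)\gets\Pair(\text{first $L$ elements of }B)$
        \STATE run $\Compare(a,b)$ and remove the rejected prefix, if any, from $B$
      \ENDIF
    \ENDFOR
    \FOR{each $a\in B$ after the first $L$}
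      \STATE $\beta\gets\min\{\beta,f(x^a)\}$ and cut $a$ from $B$
    \ENDFOR
  \ENDFOR
  \STATE return the first element $a$ of $B$ if $f(a)<\beta$
\ENDFOR
\end{algorithmic}
\caption{Branch and Compare}
\label{alg}
\end{algorithm}

\begin{theorem}\label{main}
Consider any Ising model whose confounding vertices have $K$ distinct singleton marginals. Algorithm~\ref{alg} always returns a MAP configuration. In expectation it makes $O(n(K+1)^{\alpha})$ LP calls, and its running time is $(K+1)^\alpha$ times a polynomial in the input size.
\end{theorem}

The algorithm of \cite{ldk} branches on an arbitrary fractional coordinate of the best open node, and it does not satisfy this bound. Take a path $1,2,\dots,k+1$ with $\sigma_{i,i+1}=1$ and $w_{i,i+1}=i$. Put node $k+1$ in a triangle with two new nodes, using edges with $\sigma=-1$ and $w=k^2+k$, and let $c=0$. If nodes $1,\dots,d$ are fixed and $d\le k$, the LP sets all other nodes to zero and beats every integral point. So branching on the first fractional coordinate creates at least $2^k$ nodes. On the other hand, the zeros of a fractional vertex consist of the triangle and a final segment of the path, so $K<2^{k+1}$.

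The experiments in \cite{ldk} use the complete graph. There, the comparisons are not needed.

\begin{corollary}\label{complete}
If $G$ is complete and ties are broken as above, then best-first branch-and-bound on the first fractional coordinate makes at most $1+2nK^\alpha$ LP calls.
\end{corollary}

\subsection{Proof of Theorem \ref{main}}

For $x,y\in T^n$, let $x\sqcap y$ and $x\sqcup y$ be obtained by rounding each coordinate of $(x+y)/2$ toward zero and away from zero, respectively. Write $x\preceq y$ if $x_i\in\{0,y_i\}$ for all $i$, or equivalently if $x\sqcap y=x$. The function \eqref{energy} is \textit{bisubmodular}, meaning that
\begin{equation}\label{bisub}
f(x\sqcap y)+f(x\sqcup y)\le f(x)+f(y).
\end{equation}
Indeed, $x\sqcap y+x\sqcup y=x+y$, so the linear terms give equality. Both roundings are odd and nondecreasing, so the expression $v_i-\sigma_{ij}v_j$ cannot have opposite signs at $v=x\sqcap y$ and $v=x\sqcup y$. Its two absolute values therefore add up to its absolute value at $v=x+y$, and the triangle inequality gives \eqref{bisub}.

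We need four lemmas. In the first two, $a,b\in\{-1,1\}^d$ and $z=(a+b)/2$.

\begin{lemma}\label{persist}
Let $f$ be injective and bisubmodular on $T^n$.
\begin{enumerate}
\item[(i)] We have $f(x^z)\le\frac12(f(x^a)+f(x^b))$, and also $x^z\preceq x^a$ and $x^z\preceq x^b$.
\item[(ii)] Let $x$ minimize $f$ subject to fixed values on some coordinates, and let $y\in T^n$ have the same values there. Overwriting $y$ with the nonzero entries of $x$ does not increase $f$. In particular, if $a$ is a prefix of $x^*$, then $x^a\preceq x^*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{compare}
$\Compare(a,b)$ never rejects a prefix of $x^*$. If it rejects neither $a$ nor $b$, then $x^z$ is rigid.
\end{lemma}

\begin{lemma}\label{pair}
For every nonempty $A\subseteq\{-1,1\}^d$ with $d\le n$, there is a distribution $\Pair(A)$ on pairs $(a,b)\in A\times A$ whose Shannon entropy in bits satisfies
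\[
H(a+b)\ge\log_23\cdot\log_2|A|-1.
\]
Given a binary trie for $A$ with subtree counts, it can be sampled in expected time polynomial in $n$.
\end{lemma}

Call an integral prefix $a$ \textit{live} if $f(x^a)\le f(x^*)$.

\begin{lemma}\label{progress}
Let $A$ be a set of at least $5(K+1)^\alpha$ live prefixes of length $d$, and draw $(a,b)$ from $\Pair(A)$. Then $\Compare(a,b)$ rejects a prefix with probability at least $1/n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{persist}]
(i) Both $x^a\sqcap x^b$ and $x^a\sqcup x^b$ begin with $z$, so both have value at least $f(x^z)$. The inequality follows from \eqref{bisub}.

Next, $x^z\sqcup x^a$ begins with $a$, so its value is at least $f(x^a)$. By \eqref{bisub}, $f(x^z\sqcap x^a)\le f(x^z)$. The point $x^z\sqcap x^a$ begins with $z$, so it equals $x^z$. Thus $x^z\preceq x^a$, and the same argument applies to $b$.

(ii) The points $x\sqcap y$ and $x\sqcup y$ also have the fixed values. Hence $f(x\sqcap y)\ge f(x)$, and \eqref{bisub} gives $f(x\sqcup y)\le f(y)$. Applying this twice gives $f(x\sqcup(x\sqcup y))\le f(y)$. The point $x\sqcup(x\sqcup y)$ equals $x_i$ where $x_i\ne0$ and equals $y_i$ elsewhere. For $x=x^a$ and $y=x^*$ it is integral, so it must be $x^*$.
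\end{proof}

\begin{proof}[Proof of Lemma \ref{compare}]
Suppose that $\Compare$ finds a component $D$. On $D$ we have $x^b=-x^a$. The neighbors of $D$ lie outside $U$, so $x^a$ and $x^b$ are equal and nonzero there. The effect on $f$ of negating $D$ depends only on the values on $D$ and its neighbors. Thus if it changes $f(x^a)$ by $\delta$, it changes $f(x^b)$ by $-\delta$, and $\delta\ne0$ by injectivity. So negating $D$ improves the LP solution of the rejected prefix. If this were a prefix of $x^*$, then by Lemma~\ref{persist}(ii) $x^*$ would agree with that LP solution on $D$ and its neighbors. Negating $D$ would then improve $x^*$, which is impossible.

For the second claim we use the following observation. Let $C$ be a zero component of some $x\in T^n$ that is not frustrated. There is a vector $u\in T^n$ with support $C$ such that $u_i=\sigma_{ij}u_j$ on every edge inside $C$. These edges contribute nothing to $f$ at $x$ or at $x\pm u$. An edge leaving $C$ contributes $w_{ij}$ at $x$, and it contributes $0$ and $2w_{ij}$, in some order, at $x\pm u$. Therefore
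\begin{equation}\label{flat}
f(x+u)+f(x-u)=2f(x),
\end{equation}
and one of $x\pm u$ is strictly better than $x$. So if $x$ is the best point with a given prefix of length $d$, then $C$ must meet $\{1,\dots,d\}$. In particular, $x^a$ and $x^b$ are rigid.

Now suppose that $x^z$ has a zero component $C$ that is not frustrated. By the observation, $C$ contains some $i\le d$. Since $z_i=0$, we have $a_i\ne b_i$ and so $i\in U$. Let $D$ be the component of $G[U]$ that contains $i$. By Lemma~\ref{persist}(i), $x^z$ vanishes on $U$, so $D\subseteq C$. If $D$ contained a zero of $x^a$, it would contain a whole zero component of $x^a$. That component is frustrated, so $C$ would be frustrated too. The same holds for $x^b$. Hence $D$ contains no zero of either point, and $\Compare$ rejects a prefix.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pair}]
We start with a single coordinate. Let $p,p'\in[0,1]$ be rational, let $h$ be the binary entropy function, and let $H^*$ be the maximum of $H(X+Y)$ over all couplings of $X\sim\mathrm{Bernoulli}(p)$ and $Y\sim\mathrm{Bernoulli}(p')$. We claim that
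\begin{equation}\label{onebit}
H^*\ge\gamma\,(h(p)+h(p')).
\end{equation}
Choose $N$ so that $pN$ and $p'N$ are integers, and apply \eqref{sumset} to the sets of all strings of weight $pN$ and of weight $p'N$. The empirical joint distribution of two such strings is a coupling, and at most $N+1$ couplings arise. For each of them, the letter frequencies of the sum are given by the law of $X+Y$, and at most $2^{NH(X+Y)}$ strings have these frequencies. Thus
\[
(N+1)2^{NH^*}\ge\left(\binom{N}{pN}\binom{N}{p'N}\right)^{\gamma},
\]
and \eqref{onebit} follows as $N\to\infty$. The couplings form a segment with rational endpoints. By searching a grid of $\mathrm{poly}(n)$ points on it, we can compute a rational coupling with $H(X+Y)\ge H^*-1/n$.

We generate $a$ and $b$ one coordinate at a time. Given $a_{<i}$ and $b_{<i}$, let $p$ be the fraction of the elements of $A$ beginning with $a_{<i}$ whose next entry is $1$. Define $p'$ from $b_{<i}$ in the same way. Both can be read from the trie. Draw $(X,Y)$ from the coupling above and set $(a_i,b_i)=(2X-1,2Y-1)$.

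The law of $a_i$ given the whole past is its law given $a_{<i}$ under the uniform distribution on $A$. So $a$ is uniform on $A$, and so is $b$. Since conditioning does not increase entropy,
\begin{align*}
H(a+b)&\ge\sum_{i=1}^dH(a_i+b_i\mid a_{<i},b_{<i})\\
&\ge\gamma\sum_{i=1}^d\big(H(a_i\mid a_{<i})+H(b_i\mid b_{<i})\big)-\frac dn
\ \ge\ 2\gamma\log_2|A|-1.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{progress}]
Let $\rho$ be the probability of a rejection and let $z=(a+b)/2$. If there is no rejection, then $x^z$ is rigid by Lemma~\ref{compare}, and $f(x^z)\le f(x^*)$ by Lemma~\ref{persist}(i). By \eqref{few}, this leaves at most $K+1$ possibilities for $x^z$, and hence for its prefix $z$. If there is a rejection, $z$ has at most $3^n$ possible values. Conditioning on which case occurs gives
\[
\log_23\cdot\log_2|A|-1\le H(z)\le1+\log_2(K+1)+\rho n\log_23.
\]
If $\rho<1/n$, this implies $|A|<(12(K+1))^\alpha<5(K+1)^\alpha$, a contradiction.
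\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider the pass with a given $L$. The set $B$ is never empty, because elements are removed only when $|B|>L$. A prefix of $x^*$ is never rejected. If one is cut, then $\beta\le f(x^*)$ and the pass returns nothing. Otherwise $x^*$ is the first element of the final $B$. So any output is correct. Moreover, if no live prefix is cut, then $\beta>f(x^*)$ and the pass returns $x^*$. This certainly happens once $L\ge2^n$.

Now let $L\ge5(K+1)^\alpha$ and fix a depth $d$. A live prefix is cut only if more than $L$ live prefixes remain after all the rounds. Since $|B|\le2L$ before the rounds, this requires fewer than $L$ rejections. But while more than $L$ live prefixes remain, the first $L$ elements of $B$ are all live. By Lemma~\ref{progress}, each such round rejects with probability at least $1/n$, whatever happened before. So the probability of cutting a live prefix is at most the probability that a binomial variable with mean $\mu=8L\lceil\ln8n\rceil$ is less than $L$. By the Chernoff bound this is at most $e^{-\mu/8}\le1/(8n)$. Summing over $d$, the pass succeeds with probability at least $7/8$.

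A pass makes at most $2nL$ LP calls and has $O(n^2L\log n)$ rounds. We keep the first $L$ elements of $B$ in a trie, so that a rejection costs one deletion and one insertion. The expected time of a pass is therefore $L$ times a polynomial. These bounds double from one pass to the next. Once $L\ge5(K+1)^\alpha$, the probability of reaching the next pass falls by a factor of at least $8$ each time. The expected sum of the values of $L$ that are used is thus $O((K+1)^\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{complete}]
By Lemma~\ref{persist}(ii), the nonzero entries of the LP solution at a node are kept at its children. So the branching indices increase along every path. A node that branches on coordinate $d+1$ therefore has LP solution $x^a$ for some $a\in\{-1,1\}^d$. Best-first selection gives $f(x^a)<f(x^*)$. Different nodes that branch on $d+1$ lie in disjoint faces, so they have different prefixes $a$. Let $A$ be the set of these prefixes.

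For $a,b\in A$, the graph $G[U]$ is connected and contains a zero of $x^a$, so $\Compare(a,b)$ would not reject. By Lemmas~\ref{persist} and~\ref{compare}, every midpoint of $A$ is a prefix of a rigid point with value below $f(x^*)$. Then \eqref{sumset} gives $|A|^{\log_23}\le|A+A|\le K$. Summing over $d$, there are at most $nK^\alpha$ branchings.
\end{proof}

\section{Higher-Order Models}

A \textit{bisubmodular relaxation} of an energy function on $\{-1,1\}^n$ is an extension $f$ to $T^n$ that satisfies \eqref{bisub} \cite{kolmogorov}. A binary model of any order can be relaxed in this way, one factor at a time.

To view such a relaxation as an LP, subtract a constant so that $f(0)=0$. Every $u\in\mathbb{R}^n$ can be written uniquely as $\sum_j\lambda_ju^j$, where $\lambda_j>0$ and $0\prec u^1\prec u^2\prec\cdots$ is a chain in $T^n$. The \textit{Lov\'asz extension} of $f$ is $\hat f(u)=\sum_j\lambda_jf(u^j)$. We use two known facts.
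\begin{itemize}
\item We have $\hat f(u)=\max\{s^Tu:s\in Q(f)\}$, where $Q(f)=\{s:s^Tv\le f(v)\ \forall v\in T^n\}$. A greedy algorithm finds a maximizing vertex with $n$ evaluations of $f$ \cite{qi,fujishige}.
\item An integer-valued bisubmodular function can be minimized in time polynomial in $n$ and the bit length of its values, given an evaluation oracle \cite{fi}. Fixing coordinates preserves bisubmodularity, so this also computes $x^z$.
\end{itemize}
The relaxation is the LP that minimizes $t$ over the polyhedron $\{(x,t):x\in[-1,1]^n,\ t\ge\hat f(x)\}$. The chains of $T^n$ triangulate the cube, so every vertex has the form $(x,f(x))$ with $x\in T^n$. We refer to $x$ itself as the vertex. It is confounding if it has a zero and $f(x)$ is at most the integral optimum.

\begin{theorem}\label{general}
Let $f$ be an integer-valued bisubmodular relaxation with $M$ confounding vertices. Given an evaluation oracle, we can minimize $f$ over $\{-1,1\}^n$ exactly, in expected time $(M+1)^\alpha$ times a polynomial in $n$ and the bit length of the values of $f$.
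\end{theorem}

\begin{theorem}\label{optimal}
The exponent $\alpha=\log_32$ is optimal in each of the following senses.
\begin{enumerate}
\item[(a)] Suppose that a randomized exact algorithm accesses $f$ only by evaluating it and by minimizing it with some coordinates fixed. For every $n$ there is a bisubmodular $f$ with $M\le3^n$ on which it needs $\Omega(2^n)=\Omega(M^\alpha)$ queries in expectation.
\item[(b)] Suppose that $f$ is a sum of bisubmodular factors, given as tables of total length $\ell$. Under SETH, no exact algorithm runs in expected time $(M+1)^{\alpha-\varepsilon}\mathrm{poly}(\ell)$ for any $\varepsilon>0$.
\item[(c)] For every even $n$ there is an Ising model on which every branch-and-bound tree for \eqref{lp} that branches on the variables $q_i$ has $\Omega(2^n/\sqrt n)=\Omega(K^\alpha/\sqrt n)$ leaves.
\end{enumerate}
\end{theorem}

For pairwise models, part (c) only restricts branch-and-bound. Since $K\le3^n$, any algorithm with a smaller exponent of $K$ would solve Max-cut with arbitrary weights in time $(2-\varepsilon)^n$, up to a polynomial factor. We claim no stronger lower bound in that case.

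\subsection{Proof of Theorem \ref{general}}

We break ties as before. Adding a linear function does not change which points are vertices, so at most $M+1$ vertices satisfy $f(x)\le f(x^*)$. Apart from \eqref{few} and \eqref{bisub}, the proof of Theorem~\ref{main} used the graph only in Lemma~\ref{compare}. It is therefore enough to replace that lemma.

\begin{lemma}\label{compare2}
There is a polynomial-time test that takes $a,b\in\{-1,1\}^d$ and rejects at most one of them, with the following properties. It never rejects a prefix of $x^*$. If it rejects neither, then $x^z$ is a vertex, where $z=(a+b)/2$.
\end{lemma}

\begin{proof}
Compute $x^z$, and let $Z$ be its set of zeros. The function $g(v)=f(x^z+v)-f(x^z)$ on $T^Z$ is bisubmodular. If $x^z\pm u$ both lie in the cube, then $u$ is supported on $Z$, and the chain decomposition gives $\hat f(x^z\pm u)=f(x^z)+\hat g(\pm u)$. So $x^z$ fails to be a vertex exactly when
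\begin{equation}\label{width}
\hat g(u)+\hat g(-u)=0
\end{equation}
for some nonzero $u\in\mathbb{R}^Z$, that is, when $Q(g)$ is not full-dimensional.

We can decide this in polynomial time. Keep a list of affinely independent points of $Q(g)$, choose $u\ne0$ orthogonal to their differences, and optimize in the directions $\pm u$. Either \eqref{width} holds or we get a new point for the list. If the list reaches $|Z|+1$ points, then $x^z$ is a vertex and we reject nothing.

Otherwise we have a solution $u=\sum_j\lambda_ju^j$ of \eqref{width}. By \eqref{bisub}, each $g(u^j)+g(-u^j)$ is nonnegative, so each is zero. We may therefore take $u\in T^Z$. After reversing the signs of some coordinates, we may assume that $u=\one_C$ for a nonempty $C\subseteq Z$. Equation \eqref{flat} holds at $x^z$, so $C$ meets $\{1,\dots,d\}$, as $x^z$ is the unique best point with prefix $z$.

Next we show that $g$ separates across $C$. Since $\hat g$ is a support function, \eqref{width} implies $\hat g(v+\lambda u)=\hat g(v)+\lambda g(u)$ for all $v$ and $\lambda$. Write $v\in T^Z$ as $p+r$, where $p=\one_P-\one_N$ is supported on $C$, the sets $P$ and $N$ are disjoint, and $r$ vanishes on $C$. Then
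\[
v+2u=\one_P+\one_{C\setminus N}+(u+r),
\]
and the three terms on the right form a chain. Applying $\hat g$ to both sides and using $g(u+r)=g(r)+g(u)$, we get
\begin{equation}\label{separate}
g(p+r)=g(r)+\psi(p),\qquad\psi(p)=g(\one_P)+g(\one_{C\setminus N})-g(u).
\end{equation}

By Lemma~\ref{persist}(i), we can write $x^a=x^z+p^a+r^a$ and $x^b=x^z+p^b+r^b$ in this form. The formula for $\psi$ shows that $\psi(p)$ is the average of the two values obtained by setting all zeros of $p$ in $C$ to $1$ or all to $-1$. The zeros of $x^a$ lie outside its prefix, and $x^a$ is the unique best point with that prefix. So $p^a$ has no zeros in $C$, and neither does $p^b$. They differ on $C\cap\{1,\dots,d\}$, so $\psi(p^a)\ne\psi(p^b)$ by injectivity.

We reject the prefix with the larger value of $\psi$. Say this is $a$. If $a$ were a prefix of $x^*$, then $x^z\preceq x^a\preceq x^*$, so $x^*=x^z+p^a+r$ for some $r$ that vanishes on $C$. By \eqref{separate}, the integral point $x^z+p^b+r$ would be better than $x^*$, which is impossible.
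\end{proof}

\subsection{Proof of Theorem \ref{optimal}}

Let $\zeta(x)$ be the number of zeros of $x$. We first show that $\phi-\zeta^2$ is bisubmodular for every function $\phi$ with values in $[0,1]$.

If $x$ and $y$ are comparable under $\preceq$, then \eqref{bisub} is an equality. Otherwise, let $i$ be the number of coordinates where only $x$ is zero, $j$ the number where only $y$ is zero, and $e$ the number where they have opposite signs. Then $ij\ge1$ or $e\ge1$. Expanding the squares gives
\[
\zeta(x\sqcap y)^2+\zeta(x\sqcup y)^2-\zeta(x)^2-\zeta(y)^2\ge2ij+2e^2\ge2,
\]
while $\phi$ violates \eqref{bisub} by at most $2$.

\begin{proof}[Proof of (a)]
Pick $s\in\{-1,1\}^n$ uniformly at random and let $f(x)=\one[x\ne s]-2\zeta(x)^2$. This function is bisubmodular and its integral minimizer is $s$. A minimization query with at least one free coordinate sets all free coordinates to zero, whatever $s$ is. Any other query reveals only whether one given point equals $s$. So finding $s$ takes $\Omega(2^n)$ queries in expectation.
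\end{proof}

\begin{proof}[Proof of (b)]
Take a $\kappa$-CNF formula on $k$ variables. For a clause on the variables $S$, use the factor $\phi(x_S)-\zeta(x_S)^2$, where $\phi$ is the indicator of the integral assignment that falsifies the clause. On integral points, the sum of these factors counts the falsified clauses. For fixed $\kappa$ the length $\ell$ is polynomial in $k$, and $M+1\le3^k$. The algorithm would thus decide $\kappa$-SAT in time $2^k3^{-\varepsilon k}\mathrm{poly}(k)$ for every $\kappa$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $f(x)=\sum_{i<j}|x_i+x_j|$, which has the form \eqref{energy}. If $x\in T^n$ has $r$ zeros and its entries sum to $s$, then
\[
f(x)=\binom n2-\frac n2+\frac{s^2-r^2+2r}{2}.
\]
So the MAP configurations are the $\binom{n}{n/2}$ integral points with sum zero. Consider a leaf with $r$ free variables whose fixed variables sum to $s$. If it contains more than two MAP configurations, then $r\ge3$ and $|s|\le r-2$. Setting the free variables to zero then gives $s^2-r^2+2r\le4-2r<0$. The LP bound at this leaf would be strictly better than the optimum, so the search could not have stopped. Hence there are at least $\frac12\binom n{n/2}$ leaves, while $K\le3^n$.
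\end{proof}

\section{General Integer Programs}

The bound of \cite{ldk} holds for every 0-1 ILP. We now show that at this level of generality its exponent cannot be improved, even by algorithms that do not branch or solve LPs.

\begin{theorem}\label{ilp}
Assume SETH, and let $\varepsilon>0$ and $C\geq 1$ be constants. No algorithm solves every feasible 0-1 ILP in expected time $O(\ell^C(M+1)^{1-\varepsilon})$, where $\ell$ is the length of its explicit description and $M$ is its number of confounding vertices.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Let $\eta=\varepsilon/(2C+2)$ and take a $\kappa$-CNF formula on $k$ variables. By the sparsification lemma \cite{ipz}, in time $2^{\eta k}\mathrm{poly}(k)$ we can write it as a disjunction of at most $2^{\eta k}$ $\kappa$-CNF formulas on the same variables, each with $O_{\kappa,\eta}(k)$ clauses. We treat each of these separately.

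Divide the clauses into groups of at most $\eta k/\kappa$ clauses, so that the number of groups $r$ is bounded in terms of $\kappa$ and $\eta$. Group $j$ involves a set $S_j$ of at most $\eta k$ variables. Our ILP has binary variables $x_1,\dots,x_k,y$, and it minimizes $y$. For every $j$, and every $a\in\{0,1\}^{S_j}$ that falsifies a clause of group $j$, it has the constraint
\begin{equation}\label{cut}
y+\sum_{i\in S_j:\,a_i=0}x_i+\sum_{i\in S_j:\,a_i=1}(1-x_i)\ge\frac13.
\end{equation}
These are shallow versions of the cuts that define the cropped cube of \cite{cch}. The ILP is feasible, its optimum is $0$ exactly when the formula is satisfiable, and $\ell\le2^{\eta k}\mathrm{poly}(k)$.

We now count all vertices of the relaxation. If \eqref{cut} is tight, then $a$ is the result of rounding $x_{S_j}$ to the nearest integers. So at most one constraint of each group is tight at any feasible point, and a vertex has at most $r$ fractional coordinates. A vertex is determined by its tight constraints. These are determined by its rounding, its set of fractional coordinates, and the set of groups that have a tight constraint. Therefore
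\[
M\le2^{k+1}(k+2)^r\,2^r=2^k\mathrm{poly}(k).
\]
The assumed algorithm would decide the original formula in time $2^{(\eta+C\eta+1-\varepsilon)k}\mathrm{poly}(k)=2^{(1-\varepsilon/2)k}\mathrm{poly}(k)$. This holds for every $\kappa$, which contradicts SETH.
\end{proof}

The hard instances are not local polytopes. It remains open whether a sublinear bound holds for the local polytope with three or more labels.

\subsection{The $M$-Best LP Problem}

Listing the $M$ best vertices of an LP is NP-hard when $M$ is a small power of the dimension. This was shown in \cite{ldk}, building on \cite{khachiyan,angulo}. That result leaves room for an algorithm that is much faster than $O(m^M)$ LP calls when $M$ is small. We show that under SETH the exponent $M$ is necessary, up to an additive constant. The reduction splits the variables into blocks and lists their assignments, as in \cite{williams}.

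\begin{theorem}\label{mbest}
Assume SETH, and fix $M\ge3$ and $\varepsilon>0$. No algorithm finds the $M$ best vertices of every LP over a polytope in time $O(\ell^{M-1-\varepsilon})$, where $\ell$ is the length of the list of its nonzero coefficients.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Let $t=M-1$ and take a $\kappa$-CNF formula on $k$ variables with nonempty clauses. After adding dummy variables, split the variables into $t$ blocks of equal size. We introduce a variable $p_{j,a}\ge0$ for each block $j$ and each assignment $a$ to that block, together with variables $\lambda_1,\dots,\lambda_t$ and $s$. The LP minimizes $s$ subject to
\begin{gather*}
0\le s\le3,\qquad\sum_j\lambda_j=1,\qquad\sum_ap_{j,a}=s\quad\forall j,\\
\sum_{(j,a):\ a\text{ satisfies }F}p_{j,a}\ge\frac s2\quad\text{for every clause }F,\\
y_{j,a}:=\lambda_j+\Big(1-\frac1{2t}\Big)s-p_{j,a}\ge0\quad\forall j,a.
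\end{gather*}
The feasible region is bounded and $\ell\le2^{k/t}\mathrm{poly}(k)$. On the face $s=0$ we have $p=0$, and $\lambda$ ranges over the standard simplex. So exactly $t$ vertices have value $0$. We claim that there is a vertex with $0<s<3$ if and only if the formula is satisfiable.

Suppose that $(a_1,\dots,a_t)$ is a satisfying assignment. Impose $p_{j,a}=0$ for $a\ne a_j$, and $y_{j,a_j}=0$, for every $j$. This forces $p_{j,a_j}=s$ and $\lambda_j=s/(2t)$, and hence $s=2$. The resulting point is feasible, so it is a vertex.

Now suppose that the formula is unsatisfiable, and take a feasible point with $0<s<3$. Let $a_j$ maximize $p_{j,a}$. Some clause is satisfied by none of the $a_j$, and its constraint gives $\sum_j(s-p_{j,a_j})\ge s/2$. Hence
\[
\sum_j\min_ay_{j,a}=1+\Big(t-\frac12\Big)s-\sum_jp_{j,a_j}\ge1.
\]
So there is a point $\lambda^0$ of the standard simplex with $\lambda^0_j\le y_{j,a}$ for all $j$ and $a$. Consider the points $(\lambda^0+\tau(\lambda-\lambda^0),\tau p,\tau s)$. Their slacks in the last family of constraints are $\lambda_j^0+\tau(y_{j,a}-\lambda_j^0)$, so they are feasible for $0\le\tau\le3/s$. Our point corresponds to $\tau=1$, which is interior to this segment, so it is not a vertex. The polytope still has at least $M$ vertices, since taking $p$ uniform in each block and $s>0$ small gives a feasible point outside the face $s=0$.

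The value of the $M$-th best vertex therefore decides satisfiability. The assumed algorithm would do this in time $2^{(1-\varepsilon/t)k}\mathrm{poly}(k)$ for every $\kappa$, which contradicts SETH.
\end{proof}

\end{document}
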